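\documentclass[preprint,12pt]{elsarticle}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\cd}{\mathcal{C}_d}
\newcommand{\qd}{\mathcal{Q}_d}
\newcommand{\cdb}{\mathcal{C}_2}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}
\title{On infinite systems of compact convex $Z$-sets, with applications to copulas and quasi-copulas}
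\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Durante, Fern\'andez S\'anchez and Trutschnig showed that a finite chain of infinite-dimensional compact convex sets, each a $Z$-set of the next, is topologically a chain of faces of the Hilbert cube $\HH$. We extend their theorem to families which need be neither finite nor nested. Consider families of compact convex subsets of a Banach space which have a largest member, are closed under Hausdorff limits and non-empty intersections, consist of singletons and infinite-dimensional sets, and in which every proper inclusion is that of a $Z$-set. Under a finite bracketing condition, which is automatic for chains and for finite families, we prove that every order isomorphism between two such families which matches the singletons is induced by a homeomorphism. We also determine the infimum of the displacements of these homeomorphisms. As applications, Chatterjee's coefficient and Trutschnig's $\zeta_1$ on the bivariate copulas are topologically equivalent to the supremum norm on $\HH$, and similar normal forms hold for the mutual information of copulas and the variation of quasi-copulas in every dimension $d\ge2$.

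\medskip
\noindent MSC 2020: 57N20, 62H05, 54C65.
\end{abstract}

\begin{keyword}
Hilbert cube \sep $Z$-set \sep Keller's theorem \sep Copula \sep Quasi-copula \sep Dependence measure
\end{keyword}
\end{frontmatter}

\section{Introduction}

Many subclasses of the families $\cd$ and $\qd$ of $d$-dimensional copulas and quasi-copulas are compact and convex. If such a class is infinite-dimensional, then it is homeomorphic to the Hilbert cube $\HH$ by Keller's theorem \cite{Keller}. What remains to be understood is the position of several classes relative to each other.

Liu and Yang \cite{LY} studied $\cd$ by means of infinite-dimensional topology. Building on their argument, Durante, Fern\'andez S\'anchez and Trutschnig \cite[Theorem 2.11]{DFT} proved the following. If $A_1\subset\dots\subset A_n$ are infinite-dimensional compact convex subsets of a normed space and each is a $Z$-set of the next, then one homeomorphism carries a chain of faces of $[0,1]^{n-1}\times\HH$ onto these sets. They applied this to many families of copulas, and a further application is given in \cite{TU}. The proof unknots one $Z$-set after another and is therefore tied to finite families. Natural classes of copulas, however, often form continua. For instance, the copulas whose dependence is at most $s$ in one direction and at most $t$ in the other form an uncountable family which is not nested.

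Our main result, Theorem~\ref{thm:main}, covers families of this kind. We call a family of compact convex sets a \emph{$Z$-system} if it has a largest member, is closed under Hausdorff limits and non-empty intersections, consists of singletons and infinite-dimensional sets, has only $Z$-set inclusions, and can be covered by finitely many arbitrarily small order intervals. The last condition is automatic for chains, for finite families, and for families depending continuously and monotonically on a parameter in $[0,1]^k$. We show that every order isomorphism $\Phi$ between $Z$-systems which matches the singletons is induced by a homeomorphism. Its displacement can be made arbitrarily close to the obvious lower bound $\sup_A d_H(A,\Phi(A))$. The theorem of \cite{DFT} is the case of finite chains. In that case convexity can be dispensed with \cite[Remark 2.12]{DFT}; we show that for infinite chains it cannot.

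The closest earlier result on uncountable families that we know of is due to Dijkstra and van Mill \cite{DvM}. Using Bing's shrinking criterion, they found for every $p>0$ a homeomorphism of $\mathbb{R}^{\mathbb{N}}$ which maps each cube $[-r,r]^{\mathbb{N}}$ onto the $\ell_p$-ball of radius $r$. Their theorem concerns these particular chains, in a non-compact space; ours concerns arbitrary $Z$-systems, in a compact one. Absorbing systems \cite{BM,DvMM} also yield homeomorphisms respecting infinitely many sets, but their universality hypothesis forces the non-empty sets to be dense.

As a consequence we obtain a criterion for a lower semicontinuous convex function to be topologically equivalent to the supremum norm (Theorem~\ref{thm:function}). It shows that the bivariate copulas can be parametrised homeomorphically by $\HH$ in such a way that Chatterjee's coefficient becomes $\sup_i|x_i|$. Moreover, one homeomorphism of $\cdb$ transforms Chatterjee's coefficient into Trutschnig's $\zeta_1$ in both directions of dependence at once.

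The proof uses neither Keller's theorem nor $Z$-set unknotting. We shrink a closed relation between two systems, alternately from both sides, until it is the graph of a homeomorphism. This scheme is in the spirit of the classical shrinking and inductive convergence arguments (see \cite{vM}). The work lies in finding a class of relations which can be shrunk at all members simultaneously. The only substantial external tools are selection theorems of Michael \cite{Michael} and of Gutev and Valov \cite{GV}.

Section~2 fixes notation and states the main theorem, which is proved in Section~3. Section~4 treats chains and convex functions. Bivariate and multivariate applications follow in Sections~5 and~6.

\section{Notation and preliminaries}

Convex sets are always subsets of a real Banach space $E$; normed spaces are covered by completion. For non-empty compact sets we write $\exc(A,B):=\max_{x\in A}\dist(x,B)$, so that $d_H(A,B)=\max\{\exc(A,B),\exc(B,A)\}$ is the Hausdorff metric. Continuity of set-valued maps refers to $d_H$. Finite products carry the maximum metric.

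We regard $\HH=[-1,1]^{\mathbb{N}}$ as a compact convex subset of $\ell_1$ via $\xb\mapsto(2^{-i}x_i)_i$. We put $|\xb|_\infty:=\sup_i|x_i|$ and $t\HH:=[-t,t]^{\mathbb{N}}$. The families $\cd\subseteq\qd$ carry the uniform metric $d_\infty$. The product copula and the minimum copula are denoted by $\Pi$ and $M$, and $C^\top$ is the transpose of $C\in\cdb$. See \cite{DuSe} for background.

A closed subset $A$ of a compact metric space $\Omega$ is a \emph{$Z$-set} of $\Omega$ if $\id_\Omega$ is a uniform limit of continuous maps $\Omega\to\Omega\setminus A$. Such a set is nowhere dense, and its closed subsets are $Z$-sets too. For $0\le s<t\le 1$ the cube $s\HH$ is a $Z$-set of $t\HH$: replace a remote coordinate by $t$.

Part (a) of the next result is \cite[Theorem 3.2$''$]{Michael}. Part (b) is a special case of \cite[Theorem 1.1]{GV}, which holds for all paracompact $C$-spaces.

\begin{thm}[Michael; Gutev--Valov]\label{thm:selection}
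Let $\varphi$ be a lower semicontinuous map from a compact metric space $\Omega$ to the non-empty closed convex subsets of a Banach space $E$.
\begin{enumerate}
\item[(a)] $\varphi$ has a continuous selection.
\item[(b)] Suppose that $\Omega$ is finite-dimensional. Let $\psi_1,\psi_2,\ldots$ be maps from $\Omega$ to the non-empty closed subsets of $E$, each with closed graph, such that $\psi_n(w)\cap\varphi(w)$ is a (possibly empty) $Z$-set of $\varphi(w)$ for all $n$ and $w$. Then $\varphi$ has a continuous selection $\sigma$ with $\sigma(w)\notin\bigcup_n\psi_n(w)$ for all $w\in\Omega$.
\end{enumerate}
\end{thm}

We will only apply it to compact-valued $\varphi$. The term `bracket' below is borrowed from empirical process theory.

\begin{defi}
A family $\fA$ of non-empty compact convex subsets of $E$ is a \emph{$Z$-system} if the following conditions hold.
\begin{enumerate}
\item[(Z1)] $\fA$ has a largest member, is closed with respect to $d_H$, and contains every non-empty intersection of two members.
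\item[(Z2)] Every member is a singleton or infinite-dimensional.
\item[(Z3)] If $A,B\in\fA$ and $A\subsetneq B$, then $A$ is a $Z$-set of $B$.
\item[(Z4)] For every $\eps>0$, finitely many \emph{$\eps$-brackets} cover $\fA$. These are the order intervals $\{A\in\fA:A^-\subseteq A\subseteq A^+\}$ with $A^-,A^+\in\fA$ and $d_H(A^-,A^+)<\eps$.
\end{enumerate}
\end{defi}

By (Z1), $(\fA,d_H)$ is compact. It also contains every non-empty intersection of members, since such an intersection is the limit of a decreasing sequence of finite intersections. Hence each non-empty subset of the largest member is contained in a least member.

\begin{lem}\label{lem:brackets}
\begin{enumerate}
\item[(a)] Suppose that $\fA$ satisfies (Z1). Then (Z4) holds if $\fA$ is finite, if $\fA$ is a chain, or if $\fA$ is the image of a continuous increasing map defined on $[0,1]^k$.
\item[(b)] Every order isomorphism between two $Z$-systems is a homeomorphism with respect to $d_H$.
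\end{enumerate}
\end{lem}
\begin{proof}
(a) The finite case is trivial. In the third case, divide $[0,1]^k$ into small cubes and use uniform continuity. A chain satisfying (Z1) is covered by finitely many closed subchains of diameter less than $\eps$. Each of them contains its intersection and the closure of its union, because these are limits of monotone sequences of its members. So each lies in an $\eps$-bracket.

(b) Order intervals are closed. Conversely, let $\mathfrak{F}\subseteq\fA$ be closed and $A\notin\mathfrak{F}$. For small $\eps$, no $\eps$-bracket contains both $A$ and a member of $\mathfrak{F}$. So some finite union of order intervals contains $\mathfrak{F}$ and misses $A$. Thus the order determines the closed sets.
\end{proof}

Here is the main result.

\begin{thm}\label{thm:main}
Let $\fA$ and $\fB$ be $Z$-systems in a Banach space, with largest members $X$ and $Y$. Let $\Phi:\fA\to\fB$ be an order isomorphism such that $\Phi(A)$ is a singleton if and only if $A$ is. Then for every
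\[
\rho>\sup_{A\in\fA}d_H(A,\Phi(A))
\]
there is a homeomorphism $h:X\to Y$ with $h(A)=\Phi(A)$ for all $A\in\fA$ and $\|h(x)-x\|<\rho$ for all $x\in X$.
\end{thm}

\begin{rem}
Any $h$ inducing $\Phi$ satisfies $\sup_x\|h(x)-x\|\ge\sup_Ad_H(A,\Phi(A))$, so the bound is optimal. Systems in different spaces can be placed in the product of these spaces. In particular, comparing $A_1\subset\dots\subset A_n$ with the faces $\{0\}^{n-i}\times[0,1]^{i-1}\times\HH$ gives \cite[Theorem 2.11]{DFT}.
\end{rem}

Neither convexity nor (Z4) can be omitted.

\begin{exa}\label{ex:sharp}
(a) Put $D_\infty:=[-1,1]\times[0,2]$ and $D_n:=D_\infty\setminus\big((-\frac1{n+1},\frac1{n+1})\times(1,2]\big)$. Let $t_n:=\frac n{n+1}$ and $t_\infty:=1$. The sets $A_n:=D_n\times t_n\HH$, $1\le n\le\infty$, are homeomorphic to $\HH$ and form a chain satisfying (Z1)--(Z4). The two points $(\pm\frac1{n+1},2,\mathbf{0})\in A_n$ have a common limit, but every connected subset of $A_n$ containing both has diameter at least $1$. Nearby points of a convex set are joined by a short segment. Hence no homeomorphism maps the order-isomorphic chain $(t_n\HH)$ onto $(A_n)$.

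(b) Let $\fA$ consist of $\HH\times\HH$ and all sets $\{\xb\}\times\HH$ with $\xb\in\HH$. Define $\fB$ in the same way with $\xb\in\frac12\HH$. These families satisfy (Z1)--(Z3) and are order-isomorphic. No homeomorphism maps one onto the other, since the proper members cover $\HH\times\HH$ only in the first.
\end{exa}

\section{Proof of the main theorem}

We index both systems by the compact ordered metric space $L:=\fA$. For $t\in L$ we write $X_t$ for the set $t$ itself and $Y_t$ for $\Phi(t)$. By Lemma~\ref{lem:brackets}, both depend continuously on $t$. Everything proved below for $X$ therefore also holds for $Y$.

\subsection{Towers and links}

An \emph{$L$-space} is a compact metric space $P$ together with non-empty subsets $P_t$, $t\in L$, called levels, such that
\begin{itemize}
\item $P_t$ increases with $t$, and the largest level is $P$;
\item $\Gr(P):=\{(t,p):p\in P_t\}$ is closed in $L\times P$;
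\item $P_t$ is a singleton whenever $X_t$ is.
\end{itemize}
An \emph{$L$-map} is a continuous map which sends each level into the level with the same index. Products are formed level by level. An $L$-space in a Banach space is called \emph{convex} if its levels are convex and depend continuously on $t$. Both $X$ and $Y$ are convex $L$-spaces.

\begin{defi}
An $L$-map $R\to P$ is \emph{elementary} if, after replacing $R$ by an isomorphic $L$-space, it is the projection $(p,w)\mapsto p$ and
\[
R_t=\{(p,w):p\in P_t,\ w\in R_t(p)\},
\]
where the fibres $R_t(p)$ are non-empty compact convex subsets of a Banach space and depend continuously on $(t,p)\in\Gr(P)$. A \emph{tower} is a finite composition of elementary maps.
\end{defi}

A tower maps each level onto the corresponding level. If $T$ is a convex $L$-space, then $P\times T\to P$ is elementary. The levelwise pullback of an elementary map along an $L$-map $g:P'\to P$ is elementary, with fibres $R_t(g(p'))$. Consequently pullbacks of towers are towers.

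We construct elementary maps by means of Slater's condition from convex optimisation.

\begin{lem}\label{lem:cut}
Let $R\to P$ be elementary. Let $\varphi_1,\dots,\varphi_k$ be continuous real functions of $(t,p,w)\in\Gr(R)$ which are non-increasing in $t$ and convex in $w$. Suppose that every fibre $R_t(p)$ contains a \emph{strict point}, that is, a point at which all $\varphi_i$ are negative. Then the inequalities $\varphi_i\le0$ define an $L$-space $R'$, and $R'\to P$ is elementary.
\end{lem}
\begin{proof}
The levels of $R'$ increase and $\Gr(R')$ is compact. So the fibres, which are non-empty and convex, vary upper semicontinuously. By convexity the strict points are dense in $R'_t(p)$. If $(t_n,p_n)\to(t,p)$, each of them is a limit of points of $R_{t_n}(p_n)$, and these are eventually strict. This gives lower semicontinuity.
\end{proof}

\begin{lem}\label{lem:section}
For every tower $\alpha:S\to X$ there is an $L$-map $s:X\to S$ with $\alpha\circ s=\id_X$.
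\end{lem}
\begin{proof}
By induction it suffices to lift an $L$-map $g:X\to P$ through an elementary map $R\to P$. Let $t(x)$ be the least index with $x\in X_{t(x)}$. If $x_n\to x$ and $t(x_n)\to t$, then $t\ge t(x)$, so
\[
R_{t(x_n)}(g(x_n))\to R_t(g(x))\supseteq R_{t(x)}(g(x)).
\]
Since $L$ is compact, $x\mapsto R_{t(x)}(g(x))$ is lower semicontinuous. Theorem~\ref{thm:selection}(a) provides a continuous selection. It defines an $L$-map because the fibres increase with $t$.
\end{proof}

A \emph{link} from $P$ to $R$ is an $L$-space $S$ with two towers $\alpha:S\to P$ and $\beta:S\to R$. Its \emph{trace} is the compact relation $\Gamma:=\{(\alpha(z),\beta(z)):z\in S\}$. The \emph{width} of a compact relation $\Gamma\subseteq P\times R$, or of a link with trace $\Gamma$, is $\sup_p\diam\Gamma(p)$.

Links can be reversed, and they can be multiplied by a further $L$-space. A link from $P$ to $R$ and a link from $R$ to $R'$ can be composed by forming their pullback over $R$; the new trace is the composition of the two traces. Compactness gives the following fact.
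\begin{enumerate}
\item[(W)] If $\Gamma$ has width less than $\eps$, then there is $\delta>0$ such that $\diam\Gamma(B)<\eps$ whenever $\diam B<\delta$. Moreover, some closed neighbourhood of $\Gamma$ has width less than $\eps$.
\end{enumerate}

Given a tower $\pi:R\to X$, an \emph{$\eps$-link to $R$} is a link from $X$ to $R$ of width less than $\eps$ such that $\|x-\pi(r)\|<\eps$ for all $(x,r)$ in its trace. For $R=X\times T$ the map $\pi$ is always the projection. We will show that $\eps$-links exist for every tower and every $\eps>0$.

\subsection{Adding intervals}

An \emph{interval family} is a convex $L$-space contained in $[0,1]$. The first lemma is where infinite dimension is used.

\begin{lem}\label{lem:interval}
For all $r,\eps>0$ there is an $\eps$-link to $X\times J$ for some interval family $J$ with $J_t=[0,1]$ whenever $\diam X_t\ge r$.
\end{lem}
\begin{proof}
Fix $0<\delta<\min\{r,\eps/2\}$ and cover $L$ by finitely many $\frac\delta3$-brackets. If $\diam X_t\ge\delta$, then the lower end of a bracket containing $t$ is not a singleton, so it is infinite-dimensional. In each infinite-dimensional lower end $X_a$ take a finite $\frac\delta3$-net. For each net point choose two points of $X_a$ at distance less than $\frac\delta3$ from it. Non-empty relatively open subsets of $X_a$ have infinite-dimensional affine hull, so all chosen points can be taken to be affinely independent. By the Hahn--Banach theorem there is a continuous affine function $\ell$ on $E$ which takes the values $0$ and $1$ on each pair.

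Put $\kappa(y):=\min\{1,\max\{0,y\}\}$ and $J_t:=\kappa(\ell(X_t))$. This is an interval family, and
\begin{equation}\label{eq:range}
J_t=\{\kappa(\ell(x)):x\in X_t,\ \|x-x'\|<\delta\}\qquad\text{for all }x'\in X_t.
\end{equation}
Indeed, this is trivial if $\diam X_t<\delta$, and otherwise both sides equal $[0,1]$. Choose an increasing homeomorphism $\tilde\kappa$ of $\mathbb{R}$ with $|\tilde\kappa-\kappa|<\delta$ on $\ell(X)$, and set
\[
S_t:=\{(x,x',v)\in X_t\times X_t\times J_t:\ \|x-x'\|\le\delta,\ |\tilde\kappa(\ell(x))-v|\le\delta\}.
\]
For fixed $x$ the constraints are convex in $(x',v)$, and $(x,\kappa(\ell(x)))$ is a strict point. For fixed $(x',v)$ the second constraint reads $\tilde\kappa^{-1}(v-\delta)\le\ell(x)\le\tilde\kappa^{-1}(v+\delta)$. So the constraints are convex in $x$, and \eqref{eq:range} supplies a strict point. By Lemma~\ref{lem:cut}, $S$ is a link from $X$ to $X\times J$. Its width is at most $2\delta$, so it is an $\eps$-link.
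\end{proof}

\begin{lem}\label{lem:product}
Let $\mathcal{J}_1,\dots,\mathcal{J}_n$ be classes of interval families. Suppose that for all $j$ and $\eps>0$ there is an $\eps$-link to $X\times J$ for some $J\in\mathcal{J}_j$. Then for all $\eps>0$ there is an $\eps$-link to $X\times J^1\times\dots\times J^n$ for some $J^j\in\mathcal{J}_j$.
\end{lem}
\begin{proof}
By induction take an $\frac\eps2$-link $S$ to $X\times J^1\times\dots\times J^{n-1}$, and choose $\delta<\frac\eps2$ for it according to (W). Compose a $\delta$-link to some $X\times J^n$ with the link $S\times J^n$.
\end{proof}

\subsection{Adding switches}

For $a\in L$ and $\eta>0$, an \emph{$(a,\eta)$-switch} is an interval family $\Lambda_t=[0,\lambda(t)]$ such that
\[
\lambda(t)\ge\tfrac12\ \text{ if }t\ge a,\qquad \lambda(t)=0\ \text{ if }\exc(X_a,X_t)\ge\eta .
\]
To construct links to switches we need two lemmas. The first is a weak analogue of the universality property of absorbing systems, and is the only place where (Z3) is used.

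\begin{lem}\label{lem:generic}
Let $a\in L$ and $\delta>0$, and let $V\subseteq E$ be a finite-dimensional subspace meeting $X$. There is a continuous map $\sigma:V\to E$ with $\|\sigma(w)-w\|\le\delta$ for all $w$ such that, for $w\in X\cap V$ and $t\in L$,
\[
\sigma(w)\in X_t\quad\Longleftrightarrow\quad w\in X_t\text{ and }t\ge a .
\]
\end{lem}
\begin{proof}
For $w\in X\cap V$ let $X_{q(w)}$ be the least member containing $X_a\cup\{w\}$. If $w_n\to w$ and $q(w_n)\to t$, then $t\ge q(w)$. So $w\mapsto X_{q(w)}$ is lower semicontinuous. The same holds for
\[
\varphi(w):=\{x\in X_{q(w)}:\|x-w\|\le\delta\},
\]
because the points with $\|x-w\|<\delta$ are dense in $\varphi(w)$.

By (Z4) there is a countable set $B\subseteq L$ such that every $t\in L$ is a limit of elements $b\in B$ with $b\ge t$. Fix a point $z_0\notin X$, enlarging $E$ if necessary. For $b\in B$ and $n\in\mathbb{N}$ put
\[
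\psi_{b,n}(w):=\begin{cases}X_b\cup\{z_0\}&\text{if }\exc(X_a\cup\{w\},X_b)\ge\frac1n,\\ \{z_0\}&\text{otherwise.}\end{cases}
\]
These maps have closed graphs. In the first case $X_b\cap X_{q(w)}$ is empty or a member properly contained in $X_{q(w)}$, hence a $Z$-set of $X_{q(w)}$. Then $X_b\cap\varphi(w)$ is a $Z$-set of $\varphi(w)$: for small $\kappa>0$, apply $x\mapsto(1-\kappa)x+\kappa w$ and then a map $X_{q(w)}\to X_{q(w)}\setminus X_b$ which is $\kappa\delta$-close to the identity.

Theorem~\ref{thm:selection}(b) gives a continuous selection $\sigma$ of $\varphi$ avoiding all $\psi_{b,n}$. If $X_t\supseteq X_a\cup\{w\}$, then $\sigma(w)\in X_{q(w)}\subseteq X_t$. Otherwise some $b\in B$ with $b\ge t$ satisfies $X_b\not\supseteq X_a\cup\{w\}$. Then $\sigma(w)\notin X_b$, and so $\sigma(w)\notin X_t$. Finally, take a retraction $r:V\to X\cap V$ and extend $\sigma$ by $w\mapsto\sigma(r(w))+w-r(w)$.
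\end{proof}

The second lemma converts equality of zero sets into a uniform estimate.

\begin{lem}\label{lem:slow}
Let $0<\delta<D$, and let $f,g$ be continuous functions from a compact space to $[0,D)$ with the same zero set. There is a decreasing homeomorphism $\theta$ of $\mathbb{R}$ with
\[
\theta(0)=1,\qquad\theta(D)=0,\qquad\theta(\delta)<\delta,\qquad|\theta\circ f-\theta\circ g|<\delta .
\]
\end{lem}
\begin{proof}
Take $n\ge3$ with $2/n<\delta$. By compactness we can choose successively $D=c_0>c_1=\delta>c_2>\dots>c_{n-1}>c_n=0$ such that, at every point, $\min\{f,g\}\le c_{k+1}$ implies $\max\{f,g\}\le c_k$. The values of $f$ and $g$ at any point then lie in a common interval $[c_{k+2},c_k]$. So any decreasing homeomorphism with $\theta(c_k)=k/n$ will do.
\end{proof}

\begin{lem}\label{lem:switch}
Let $X_a$ be infinite-dimensional and $\eta,\eps>0$. Then there is an $\eps$-link to $X\times\Lambda$ for some $(a,\eta)$-switch $\Lambda$.
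\end{lem}
\begin{proof}
Fix $0<\delta<\min\{\eta,\frac12,\frac{\eps}{17},\frac14\diam X_a\}$ and write $e(t):=\exc(X_a,X_t)$. Call $t$ \emph{small} if $\diam X_t<\delta$. Since $\diam X_a\le\diam X_t+2e(t)$, we have $e(t)\ge\delta$ for small $t$.

\emph{(i) The switch.} Let $V$ be the span of finite $\frac\delta2$-nets in the lower ends of finitely many $\frac\delta2$-brackets covering $L$. Then $\exc(X_t,X_t\cap V)<\delta$ for all $t$. Let $W\subseteq V$ be a parallelotope containing $X\cap V$, and take $\sigma$ from Lemma~\ref{lem:generic}. For $x\in X$, $w\in W$ and $t\in L$ put
\begin{gather*}
N(x,w):=\|x-\sigma(w)\|+\dist(w,X),\\
f(t,w):=\min_{x\in X_t}N(x,w),\qquad g(t,w):=\max\{\dist(w,X_t),e(t)\}.
\end{gather*}
The functions $f$ and $g$ are continuous on $L\times W$, and by Lemma~\ref{lem:generic} they have the same zero set. Let $D>\delta$ exceed all values of $N$, of $g$ and of $\|x-w\|$, and take $\theta$ from Lemma~\ref{lem:slow}. For $x\in X_t$ and $w\in W$ we have
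\begin{equation}\label{eq:theta}
0<\theta(N(x,w))\le\theta(f(t,w))<\theta(g(t,w))+\delta\le\theta(e(t))+\delta .
\end{equation}
Define $\lambda(t):=\max\{0,\theta(e(t))-\delta\}$. This function is continuous and increasing. It equals $1-\delta$ for $t\ge a$. It vanishes if $e(t)\ge\delta$, in particular for small $t$. Thus $\Lambda_t:=[0,\lambda(t)]$ is an $(a,\eta)$-switch.

\emph{(ii) An auxiliary space.} Identify $W$ affinely with a cube $[0,1]^n$. Let $T_t=W_t\times J_t\subseteq W\times[0,1]$ be any product of $n+1$ interval families such that $T_t=W\times[0,1]$ whenever $t$ is not small. Writing $c:=\theta^{-1}(u)$, let $S_t$ consist of all $(x,w,v,x',u)\in X_t\times W_t\times J_t\times X_t\times\Lambda_t$ with
\begin{align}
&\dist(w,X_t)\le c,\qquad \|w-x'\|\le c+2\delta,\label{eq:c1}\\
&\|x-x'\|\le8\delta,\qquad \theta(N(x,w))\ge u-\delta,\label{eq:c2}\\
&|v\,\theta(N(x,w))-u|\le3\delta.\label{eq:c3}
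\end{align}
We use Lemma~\ref{lem:cut} to show that $S$ is a link from $X\times T$ to $X\times\Lambda$.

\emph{(iii) The projection onto $X\times T$ is elementary.} Fix $(x,w,v)\in X_t\times T_t$ and abbreviate $N=N(x,w)$. Use $(x',c)\in X_t\times[\theta^{-1}(\lambda(t)),D]$ as fibre coordinates. Applying $\theta^{-1}$ turns the inequalities involving $u$ into upper and lower bounds for $c$. Hence all constraints are convex. We claim that
\[
x':=x,\qquad u:=\max\{0,v\theta(N)-2\delta\}
\]
is a strict point. By \eqref{eq:theta} we have $u\le\lambda(t)$ and $u<\theta(g(t,w))$. The latter gives $c>g(t,w)\ge\dist(w,X_t)$. Also $u<\theta(N)$, so $c>N\ge\|x-w\|-\delta$. Thus \eqref{eq:c1} and \eqref{eq:c2} hold strictly. So does \eqref{eq:c3}, since $|v\theta(N)-u|\le2\delta$.

\emph{(iv) The projection onto $X\times\Lambda$ is a tower.} Fix $(x',u)\in X_t\times\Lambda_t$. Then $c>0$ and $c\ge e(t)$. We adjoin $w$ subject to \eqref{eq:c1}, then $x$ subject to \eqref{eq:c2}, and then $v$ subject to \eqref{eq:c3}. At each step the constraints are convex in the new variable, the second part of \eqref{eq:c2} being read as $N(x,w)\le\theta^{-1}(u-\delta)$. It remains to find a strict point for each admissible choice of the earlier variables.

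\emph{The variable $w$.} If $t$ is small, then $u=0$ and $c=D$, so every $w\in W_t$ is strict. Otherwise $W_t=W$, and we take $w\in X_t\cap V$ with $\|w-x'\|<\delta$.

\emph{The variable $x$.} If $c\ge\delta$, then $u\le\theta(\delta)<\delta$, and $x:=x'$ is strict. If $c<\delta$, let $x$ be a point of $X_t$ nearest to $\sigma(w)$. By \eqref{eq:c1},
\[
\|x-\sigma(w)\|\le\|x'-\sigma(w)\|\le c+3\delta<4\delta,
\]
so $\|x-x'\|<8\delta$. Moreover $g(t,w)\le c$, whence
\[
\theta(N(x,w))=\theta(f(t,w))>\theta(g(t,w))-\delta\ge u-\delta .
\]

\emph{The variable $v$.} If $t$ is small, then $u=0$, and $\theta(N(x,w))<2\delta$ by \eqref{eq:theta}. So every $v\in J_t$ is strict. Otherwise $J_t=[0,1]$, and by \eqref{eq:c2} some $v$ satisfies $|v\theta(N(x,w))-u|\le\delta$.

\emph{(v) Conclusion.} On $S$, the point $(x',u)$ is within $8\delta$ of $\Psi(x,w,v):=(x,v\theta(N(x,w)))$. The map $\Psi$ is uniformly continuous on $X\times W\times[0,1]$ and does not depend on $T$. Choose $\delta'<\delta$ such that $\Psi$ maps sets of diameter less than $\delta'$ to sets of diameter less than $\delta$. By Lemmas~\ref{lem:interval} and~\ref{lem:product} there is a $\delta'$-link to $X\times T$ for some $T$ as in (ii). Its composition with $S$ has width at most $17\delta$ and moves the $X$-coordinate by less than $9\delta$. It is therefore an $\eps$-link.
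\end{proof}

\subsection{Arbitrary towers}

\begin{lem}\label{lem:elementary}
For every elementary map $R\to X$ and every $\eps>0$ there is an $\eps$-link to $R$.
\end{lem}
\begin{proof}
Fix $0<\delta<\eps/7$. There is $\eta>0$ such that, for all $(t,x),(t',x')\in\Gr(X)$,
\begin{equation}\label{eq:mono}
\exc(X_{t'},X_t)<\eta\ \text{ and }\ \|x-x'\|<\eta\quad\Longrightarrow\quad\exc(R_{t'}(x'),R_t(x))<\delta .
\end{equation}
Otherwise, passing to limits would give $t'\le t$ and $x\in X_{t'}$ with $R_{t'}(x)\not\subseteq R_t(x)$. By Lemma~\ref{lem:section} there is a continuous function $s$ on $X$ with $s(x)\in R_t(x)$ whenever $x\in X_t$.

Cover $L$ by finitely many $\frac\eta4$-brackets. In each lower end $X_a$ choose a finite $\frac\eta4$-net, and for each net point $y$ choose a finite $\delta$-net in $R_a(y)$. List the resulting triples for which $X_a$ is infinite-dimensional as $(a_j,y_j,w_j)$, $1\le j\le n$.

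Let $x\in X_t$ and $w\in R_t(x)$. Take the lower end $a$ of a bracket containing $t$ and a net point $y\in X_a$ with $\|x-y\|<\eta/2$. By \eqref{eq:mono}, $\exc(R_t(x),R_a(y))<\delta$. If $X_a$ is a singleton, then so is $R_a(y)$. Therefore
\begin{equation}\label{eq:alt}
\begin{gathered}
\text{either }\|w-s(x)\|<2\delta,\\
\text{or }\ a_j\le t,\ \ \|x-y_j\|<\eta/2\ \text{ and }\ \|w-w_j\|<2\delta\ \text{ for some }j.
\end{gathered}
\end{equation}
Choose continuous functions $\chi_j:X\to[0,1]$ with $\chi_j(x)=1$ if $\|x-y_j\|\le\eta/2$ and $\chi_j(x)=0$ if $\|x-y_j\|\ge\eta$. Take $m>0$ with $\|s(x)-w_j\|<(1+\frac m2)\delta$ for all $x$ and $j$, and define
\[
G(x,\ub):=\frac{s(x)+m\sum_j\chi_j(x)u_jw_j}{1+m\sum_j\chi_j(x)u_j},\qquad x\in X,\ \ub\in[0,1]^n .
\]
Let $T=\Lambda^1\times\dots\times\Lambda^n$, where $\Lambda^j$ is any $(a_j,\eta)$-switch, and put
\[
S_t:=\{(x,\ub,w):x\in X_t,\ \ub\in T_t,\ w\in R_t(x),\ \|G(x,\ub)-w\|\le3\delta\}.
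\]
The constraint is convex in $w$. After multiplication by the denominator of $G$ it is convex in $\ub$.

Let $(x,\ub)\in X_t\times T_t$. If $\chi_j(x)u_j>0$, then $\dist(w_j,R_t(x))<\delta$ by \eqref{eq:mono}. Hence $\dist(G(x,\ub),R_t(x))<\delta$, and there is a strict point $w$. Conversely, let $(x,w)\in R_t$. In the first case of \eqref{eq:alt}, $\ub=\mathbf{0}$ is strict. In the second, take $u_j=\frac12$ and all other coordinates zero. Then $\ub\in T_t$ and $\|G(x,\ub)-w_j\|<\delta$, so $\ub$ is strict. By Lemma~\ref{lem:cut}, $S$ is a link from $X\times T$ to $R$.

The map $G$ does not depend on the switches. Choose $\delta'<\delta$ such that $G$ maps sets of diameter less than $\delta'$ to sets of diameter less than $\delta$. By Lemmas~\ref{lem:switch} and~\ref{lem:product} there is a $\delta'$-link to $X\times T$ for suitable switches. Its composition with $S$ has width at most $7\delta$ and is an $\eps$-link to $R$.
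\end{proof}

\begin{lem}\label{lem:tower}
For every tower $R\to X$ and every $\eps>0$ there is an $\eps$-link to $R$.
\end{lem}
\begin{proof}
We use induction on the length of the tower, starting from Lemma~\ref{lem:elementary}. Write the tower as $R\to P\to X$ with $R\to P$ elementary. Fix $0<\delta<\eps/2$. Choose $\eta\in(0,\delta)$ such that $d_H(R_t(p),R_t(p'))<\delta$ whenever $p,p'\in P_t$ have distance less than $\eta$.

Let $\alpha:S\to X$ and $\beta:S\to P$ form an $\eta$-link to $P$. Take $s$ from Lemma~\ref{lem:section} and put $g:=\beta\circ s$. For $z\in S_t$ the points $g(\alpha(z))$ and $\beta(z)$ lie in $P_t$, and their distance is less than $\eta$. Let $R'\to X$ be the elementary map with fibres $R_t(g(x))$, and set
\[
S'_t:=\{(z,w',w):z\in S_t,\ w'\in R_t(g(\alpha(z))),\ w\in R_t(\beta(z)),\ \|w-w'\|\le\delta\}.
\]
By Lemma~\ref{lem:cut}, forgetting $w$ is elementary. The subsequent map $(z,w')\mapsto(\alpha(z),w')\in R'$ is a pullback of $\alpha$. Likewise, forgetting $w'$ is elementary, and $(z,w)\mapsto(\beta(z),w)\in R$ is a pullback of $\beta$.

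So $S'$ is a link from $R'$ to $R$. Its width is at most $2\delta<\eps$, and it changes the image in $X$ by less than $\eta$. By Lemma~\ref{lem:elementary} and (W), the composition of a $\delta'$-link to $R'$ with $S'$ is an $\eps$-link to $R$ for small $\delta'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\alpha:Z\to X$ and $\beta:Z\to Y$ form a link whose trace lies in an open set $U\subseteq X\times Y$, and let $\eps>0$. Apply Lemma~\ref{lem:tower} to $\alpha$, obtaining a $\delta$-link with towers $\alpha':S\to X$ and $\beta':S\to Z$. Then $\alpha'$ and $\beta\circ\beta'$ form a link from $X$ to $Y$. Its trace lies within $\delta$ of the old trace. For small $\delta$ it is therefore contained in $U$, and by uniform continuity of $\beta$ its width is less than $\eps$. Exchanging $X$ and $Y$, we can instead make the width of the reversed link less than $\eps$.

Choose $\rho'$ with $\sup_td_H(X_t,Y_t)<\rho'<\rho$. By Lemma~\ref{lem:cut} the sets $\{(x,y)\in X_t\times Y_t:\|x-y\|\le\rho'\}$ form a link. Its trace lies in $U_0:=\{(x,y)\in X\times Y:\|x-y\|<\rho\}$. Using the first paragraph and (W), we successively obtain open sets $U_n$, each containing the trace of a link, such that
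\begin{itemize}
\item $\overline{U_n}\subseteq U_{n-1}$;
\item for odd $n$ the relation $\overline{U_n}$ has width less than $1/n$;
\item for even $n$ its inverse has width less than $1/n$.
\end{itemize}
The compact relation $\Gamma:=\bigcap_{n\ge1}\overline{U_n}\subseteq U_0$ relates each point of $X$ to at most one point of $Y$, and conversely.

Let $x\in X_t$. Towers map levels onto levels, so every $U_n$ meets $\{x\}\times Y_t$. By compactness so does $\Gamma$. In the same way $\Gamma$ meets $X_t\times\{y\}$ for every $y\in Y_t$. Hence $\Gamma$ is the graph of a bijection $h:X\to Y$ with $h(X_t)=Y_t$ for all $t$. Since its graph is compact, $h$ is a homeomorphism, and $\Gamma\subseteq U_0$ gives $\|h(x)-x\|<\rho$.
\end{proof}

\section{Chains and convex functions}

For chains, Theorem~\ref{thm:main} gives an explicit model, for which the $Z$-set condition is necessary and sufficient.

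\begin{thm}\label{thm:chain}
Let $\fA$ be a chain of at least two non-empty compact convex sets satisfying (Z1) and (Z2), with least member $A_0$ and largest member $X$. Then (Z3) holds if and only if there are a strictly increasing function $\tau:\fA\to[0,1]$ and a homeomorphism $h:A_0\times\HH\to X$ with
\[
h(A_0\times\tau(A)\HH)=A\qquad\text{for all }A\in\fA .
\]
\end{thm}
\begin{proof}
The model satisfies (Z3), and homeomorphisms preserve $Z$-sets. Conversely, assume (Z3). Let $(x_n)$ be dense in $X$, and let $\tau(A)$ be the constant multiple of $\sum_n2^{-n}(\dist(x_n,A_0)-\dist(x_n,A))$ for which $\tau(X)=1$. Then $\tau$ is continuous and strictly increasing, and $\tau(A_0)=0$. By Lemma~\ref{lem:brackets}, both $\fA$ and $\{A_0\times\tau(A)\HH:A\in\fA\}$ are $Z$-systems. Now apply Theorem~\ref{thm:main}.
\end{proof}

The next lemma simplifies the verification of the hypotheses for sublevel sets. Functions take values in $[0,\infty]$, and $K$ is compact and convex.

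\begin{lem}\label{lem:sublevel}
\begin{enumerate}
\item[(a)] If $f_1,\dots,f_k$ are lower semicontinuous convex functions on $K$ with a common zero, then $\{f_1\le t_1,\dots,f_k\le t_k\}$ depends continuously on $\mathbf{t}\in[0,\infty)^k$.
\item[(b)] Let $f$ be a lower semicontinuous convex function on $K$ which has a zero and is finite on a dense set. Put $K_s:=\{f\le s\}$ and let $0<t<\infty$. Suppose that $K_s$ is a $Z$-set of $K$ for all $s\in[0,t)$. Then each of these sets is a $Z$-set of $K_t$, and $K_t$ is infinite-dimensional.
\end{enumerate}
\end{lem}
\begin{proof}
(a) The map has closed graph, so it is upper semicontinuous. Let $x_0$ be a common zero and $0<\kappa<1$. If $x$ lies in the set with parameter $\mathbf{t}$, then $f_i((1-\kappa)x+\kappa x_0)\le(1-\kappa)t_i$ for all $i$. So this point lies in all sets with parameter near $\mathbf{t}$, which gives lower semicontinuity.

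(b) Let $s<t$ and $\eps>0$. As in (a), $\{f<t\}$ is dense in $K_t$. A partition of unity therefore gives a continuous map, $\eps$-close to the identity, from $K_t$ into a polytope $P$ with vertices in $\{f<t\}$. Choose $r\in(s,t)$ with $f<r$ on $P$, and a continuous map $g:K\to K\setminus K_r$ which is $\eps$-close to the identity. The set $g(K)$ has positive distance from $K_r$. Using another partition of unity, we may thus assume that $g(K)$ lies in a polytope $P'$ with $P\subseteq P'\subseteq\{f<\infty\}$.

A finite convex function on a polytope is upper semicontinuous \cite[Theorem 10.2]{Rock}, so $f$ is continuous on $P'$. For $x\in P$ we have $f(x)<r<f(g(x))$. By convexity the segment from $x$ to $g(x)$ contains exactly one point at which $f=r$. By uniqueness and compactness this point depends continuously on $x$. Composing, we obtain a map $K_t\to K_t\setminus K_s$ which is $2\eps$-close to the identity.

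The same argument applies to every smaller positive value of $t$. A convex $Z$-set of a finite-dimensional convex set has smaller dimension. Since $K_t$ contains an infinite chain of such inclusions, it is infinite-dimensional.
\end{proof}

\begin{thm}\label{thm:function}
Let $K$ be a compact convex subset of a Banach space. Let $f:K\to[0,\infty]$ be convex, lower semicontinuous and finite on a dense set. Suppose that $m:=\sup f\in(0,\infty]$ and that $K_0:=\{f=0\}$ is a singleton or infinite-dimensional. For any increasing homeomorphism $\gamma:[0,1]\to[0,m]$ the following are equivalent:
\begin{enumerate}
\item[(i)] $\{f\le s\}$ is a $Z$-set of $K$ for every $s\in[0,m)$.
\item[(ii)] There is a homeomorphism $h:K_0\times\HH\to K$ with $f(h(z,\xb))=\gamma(|\xb|_\infty)$ for all $z$ and $\xb$.
\end{enumerate}
\end{thm}
\begin{proof}
Clearly (ii) implies (i). Assume (i). By Lemma~\ref{lem:sublevel}(a) the sets $K_t=\{f\le t\}$ depend continuously on $t\in[0,m]$; at $t=\infty$ this follows from the density assumption. By Lemmas~\ref{lem:sublevel}(b) and~\ref{lem:brackets} they are pairwise distinct and form a $Z$-system. Theorem~\ref{thm:main} yields a homeomorphism with $h(K_0\times t\HH)=K_{\gamma(t)}$ for all $t\in[0,1]$, which is (ii).
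\end{proof}

\section{Dependence measures of bivariate copulas}

For $1\le p<\infty$ and $C\in\cdb$ put
\[
\xi_p(C):=c_p\int_0^1\!\!\int_0^1|\partial_1C(x,y)-y|^p\,dx\,dy,\qquad c_p:=\tfrac{(p+1)(p+2)}2 .
\]
Then $\xi_1$ is Trutschnig's $\zeta_1$ \cite{Tru}. The functional $\xi_2$ was introduced by Dette, Siburg and Stoimenov \cite{DSS} and is the population version of Chatterjee's coefficient \cite{Cha}.

\begin{lem}\label{lem:xi}
The function $\xi_p$ is convex and lower semicontinuous on $(\cdb,d_\infty)$, takes values in $[0,1]$, and vanishes exactly at $\Pi$. For every $n\in\mathbb{N}$ there is a continuous map $T_n:\cdb\to\cdb$ such that, for all $C$,
\[
d_\infty(T_nC,C)\le\tfrac1n,\qquad\xi_p(T_nC)=1,\qquad|\xi_p((T_nC)^\top)-\xi_p(C^\top)|\le\tfrac{p\,c_p}n .
\]
\end{lem}
\begin{proof}
Convexity and the statement on zeros are clear. Uniform convergence of copulas implies weak $L^2$-convergence of their uniformly bounded partial derivatives. A convex, norm-continuous functional on the $[0,1]$-valued elements of $L^2$ is weakly lower semicontinuous, so $\xi_p$ is lower semicontinuous. For $k\in[0,1]$ we have $|k-y|^p\le k(1-y)^p+(1-k)y^p$, with equality for $k\in\{0,1\}$. Since $\int_0^1\partial_1C(x,y)\,dx=y$, integration gives $\xi_p(C)\le1$, with equality if $\partial_1C\in\{0,1\}$ almost everywhere.

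Write $x_i:=i/n$, and for $x\in[x_{i-1},x_i]$ put
\[
T_nC(x,y):=\min\{C(x_{i-1},y)+x-x_{i-1},\ C(x_i,y)\}.
\]
This function agrees with $C$ on the lines $x=x_i$ and on the boundary of the square. Its derivative in $x$ is the indicator of $\{x-x_{i-1}<C(x_i,y)-C(x_{i-1},y)\}$, which is non-decreasing in $y$. So $T_nC$ is a copula with $\xi_p(T_nC)=1$. It depends continuously on $C$ and is within $1/n$ of $C$.

Almost everywhere on the $i$-th strip, both $\partial_2C$ and $\partial_2T_nC$ lie between $\partial_2C(x_{i-1},y)$ and $\partial_2C(x_i,y)$. Their $L^1$-distance on the square is therefore at most $1/n$, which gives the last estimate.
\end{proof}

Combining this lemma with Theorems~\ref{thm:function} and~\ref{thm:main} leads to the following normal forms.

\begin{thm}\label{thm:xi}
Let $p,q\in[1,\infty)$.
\begin{enumerate}
\item[(a)] There is a homeomorphism $h:\HH\to\cdb$ with $\xi_p(h(\xb))=|\xb|_\infty$ for all $\xb\in\HH$.
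\item[(b)] There is a homeomorphism $g:\cdb\to\cdb$ with $\xi_q(g(C))=\xi_p(C)$ and $\xi_q(g(C)^\top)=\xi_p(C^\top)$ for all $C\in\cdb$.
\end{enumerate}
\end{thm}
\begin{proof}
(a) The maps $T_n$ verify condition (i) of Theorem~\ref{thm:function}.

(b) For $s,t\in[0,1]$ put $K^p_{s,t}:=\{C\in\cdb:\xi_p(C)\le s,\ \xi_p(C^\top)\le t\}$. By Lemmas~\ref{lem:sublevel}(a) and~\ref{lem:brackets} these sets satisfy (Z1) and (Z4). They equal $\{\Pi\}$ if $st=0$.

Let $t>0$, $0<\kappa<1$ and $n\ge pc_p/(\kappa t)$. Then $C\mapsto T_n((1-\kappa)C+\kappa\Pi)$ maps $K^p_{1,t}$ into $K^p_{1,t}\cap\{\xi_p=1\}$. Hence $K^p_{s,t}$ is a $Z$-set of $K^p_{1,t}$ for all $s<1$. By Lemma~\ref{lem:sublevel}(b), for $s<s'$ it is also a $Z$-set of $K^p_{s',t}$, and the latter set is infinite-dimensional. The same holds with the two parameters exchanged.

Intersections correspond to coordinatewise minima of the parameters, and closed subsets of $Z$-sets are $Z$-sets. So (Z2) and (Z3) hold. It also follows that $K^p_{s,t}\subseteq K^p_{s',t'}$ if and only if $st=0$, or $s\le s'$ and $t\le t'$. This condition does not involve $p$. Thus $K^p_{s,t}\mapsto K^q_{s,t}$ is an order isomorphism of $Z$-systems matching the singletons, and Theorem~\ref{thm:main} provides $g$.
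\end{proof}

\section{Multivariate copulas and quasi-copulas}

Let $d\ge2$. The \emph{mutual information} of $C\in\cd$ is $I(C):=\int c\log c$ if $C$ has a density $c$, and $I(C):=\infty$ otherwise. The \emph{variation} $\Var(Q)$ of $Q\in\qd$ is the supremum, over all rectangular grids of $[0,1]^d$, of the sum of the absolute $Q$-volumes of the cells. These volumes add up to $1$. So $\Var(Q)\ge1$, with equality exactly for copulas.

\begin{lem}\label{lem:multi}
The functions $I$ on $\cd$ and $\Var-1$ on $\qd$ are convex, lower semicontinuous, unbounded and finite on dense sets. Their zero sets are $\{\Pi\}$ and $\cd$. All their sublevel sets at finite levels are $Z$-sets of $\cd$ and $\qd$, respectively.
\end{lem}
\begin{proof}
Relative entropy is non-negative, convex and weakly lower semicontinuous, and it vanishes only at the reference measure \cite[Section 1.4]{DE}. Checkerboard copulas are dense in $\cd$ and have bounded densities. Moreover $I((1-\kappa)C+\kappa M)=\infty$ for all $C\in\cd$ and $\kappa\in(0,1)$. This proves the assertions on $I$.

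The function $\Var$ is a supremum of continuous convex functions. Let $B_kQ$ be the multilinear interpolation of $Q$ on the uniform grid of mesh $1/k$. Its partial derivatives are convex combinations of difference quotients of $Q$, so it is a quasi-copula. The continuous maps $B_k$ converge uniformly to the identity, and $\sup_Q\Var(B_kQ)<\infty$ for each $k$.

Let $b\ne0$ be a smooth function with compact support in $(0,1)^d$. On this support the first partial derivatives of $\Pi$ stay away from $0$ and $1$. Hence, after multiplying $b$ by a small constant, all functions
\[
Q_n(\xb):=\Pi(\xb)+\tfrac1n\,b(\xb)\prod_{i=1}^d\sin(nx_i)
\]
are quasi-copulas. Their mixed derivative of order $d$ is $n^{d-1}b(\xb)\prod_i\cos(nx_i)+O(n^{d-2})$. Its $L^1$-norm equals $\Var(Q_n)$ and tends to infinity. Given $s<\infty$, $k$ and $\kappa\in(0,1)$, the map $Q\mapsto(1-\kappa)B_kQ+\kappa Q_n$ therefore misses $\{\Var\le s\}$ for large $n$. For large $k$ and small $\kappa$ it is close to the identity.
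\end{proof}

Apply Theorem~\ref{thm:function} first to $I$, which gives a homeomorphism $\HH\to\cd$. Then apply it to $\Var-1$, which gives a homeomorphism $\cd\times\HH\to\qd$. The latter restricts to a homeomorphism $\cd\times\{\mathbf{0}\}\to\cd$, which we may take to be the identity after reparametrising the first factor. Together they yield the next result.

\begin{thm}\label{thm:multi}
For every $d\ge2$ there is a homeomorphism $h:\HH\times\HH\to\qd$ with $h(\HH\times\{\mathbf{0}\})=\cd$ such that, for all $\xb,\yb\in\HH$,
\[
\Var(h(\yb,\xb))=\frac1{1-|\xb|_\infty},\qquad I(h(\yb,\mathbf{0}))=-\log(1-|\yb|_\infty),
\]
the value $\infty$ being included in both formulas.
\end{thm}

This refines the description of the pair $(\qd,\cd)$ in \cite[Section 4]{DFT}: the same homeomorphism also straightens a continuum of classes inside $\cd$ and a continuum of classes between $\cd$ and $\qd$.

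\section{Conclusions}

The topological type of a $Z$-system is determined by its inclusion order together with the list of its singletons. This extends the theorem of \cite{DFT} from finite chains to closed chains of any cardinality and to non-nested families with finite bracketing, with an optimal bound on the displacement. For copulas and quasi-copulas it gives normal forms for whole functionals such as $\xi_p$, $I$ and $\Var$. In particular, no property formulated only in terms of the uniform topology and the values of the functional distinguishes Chatterjee's coefficient from $\zeta_1$.

Families with members of positive finite dimension, and families without finite bracketing, are not covered. Example~\ref{ex:sharp}(b) shows that the latter require invariants beyond the order.

\begin{thebibliography}{99}

\bibitem{BM} T. Banakh, N. Mazurenko, The topology of systems of hyperspaces determined by dimension functions, arXiv:0908.2229.

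\bibitem{Cha} S. Chatterjee, A new coefficient of correlation, J. Amer. Statist. Assoc. 116 (2021) 2009--2022.

\bibitem{DSS} H. Dette, K.F. Siburg, P.A. Stoimenov, A copula-based non-parametric measure of regression dependence, Scand. J. Stat. 40 (2013) 21--41.

\bibitem{DvM} J.J. Dijkstra, J. van Mill, Topological equivalence of discontinuous norms, Israel J. Math. 128 (2002) 177--196.

\bibitem{DvMM} J.J. Dijkstra, J. van Mill, J. Mogilski, The space of infinite-dimensional compacta and other topological copies of $(l^2_f)^\omega$, Pacific J. Math. 152 (1992) 255--273.

\bibitem{DE} P. Dupuis, R.S. Ellis, A Weak Convergence Approach to the Theory of Large Deviations, Wiley, New York, 1997.

\bibitem{DFT} F. Durante, J. Fern\'andez S\'anchez, W. Trutschnig, On families of copulas and quasi-copulas homeomorphic to the Hilbert cube and related results, arXiv:2610.35912 (2026).

\bibitem{DuSe} F. Durante, C. Sempi, Principles of Copula Theory, CRC Press, Boca Raton, 2016.

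\bibitem{GV} V. Gutev, V. Valov, Continuous selections and $C$-spaces, Proc. Amer. Math. Soc. 130 (2002) 233--242.

\bibitem{Keller} O.-H. Keller, Die Homoiomorphie der kompakten konvexen Mengen im Hilbertschen Raum, Math. Ann. 105 (1931) 748--758.

\bibitem{LY} D. Liu, Z. Yang, The topological structures of the spaces of copulas and subcopulas, Fuzzy Sets and Systems 467 (2023).

\bibitem{Michael} E. Michael, Continuous selections I, Ann. of Math. 63 (1956) 361--382.

\bibitem{vM} J. van Mill, Infinite-Dimensional Topology: Prerequisites and Introduction, North-Holland, Amsterdam, 1989.

\bibitem{Rock} R.T. Rockafellar, Convex Analysis, Princeton University Press, Princeton, 1970.

\bibitem{Tru} W. Trutschnig, On a strong metric on the space of copulas and its induced dependence measure, J. Math. Anal. Appl. 384 (2011) 690--705.

\bibitem{TU} W. Trutschnig, M. \'Ubeda-Flores, The closed convex hull of all associative copulas is a $Z$-set in the family of all bivariate Schur concave copulas, and related results, arXiv:2610.33646 (2026).

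\end{thebibliography}

\end{document}
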